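# COMPUTING STATIONARY POINTS FROM THE BEST START

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Abstract

Let $\mathcal X=\{x\in R^n: a_i\cdot x\le b_i,\ i=1,\dots,m\}$ be nonempty and bounded, and let $\beta(x)=Cx+c$. A point $x^*$ of $\mathcal X$ is stationary for $(\mathcal X,\beta)$ when it minimizes $x\cdot\beta(x^*)$ over $\mathcal X$. Eaves [5] finds such a point by applying Lemke's algorithm, with a lexicographic perturbation, to

$$\beta(x)+\theta p+\sum\lambda_ia_i=0,\qquad \lambda_i\ge0,\quad s_i=b_i-a_i\cdot x\ge0,\quad \lambda_is_i=0. \tag{1}$$

He leaves the initial extreme point and the vector $p$ to the user. We ask how many pivots are needed when this freedom is used as well as possible, and how the number depends on $C$. We determine its order of growth in $m$ for every matrix $C$.

Throughout, $\mathcal X$ is *simple*: the $a_i$ tight at any point are linearly independent. Sign constraints are not singled out, since the transformation of [5; §4] supplies them. A *start* is a vector $p$ for which $p\cdot x$ has a unique minimizer $x^0$ on $\mathcal X$. These are exactly the vectors Eaves allows.

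The path of a start descends the primary ray, on which $x=x^0$, and then gains one segment per pivot. As $\mathcal X$ is bounded, it reaches $\theta=0$ by Eaves' theorem. We stop it there and call the number of segments after the ray its *length*. Define $L(C,m)$ to be the maximum, over all $c$ and all such $\mathcal X$ with at most $m$ inequalities, of the least length of a path.

Say that $C$ *rotates* if $T^TCT$ has nonreal eigenvalues for some real $n\times2$ matrix $T$. Say that $C$ is *monotone* if $x\cdot Cx\ge0$ for all $x$. The sign $\asymp$ denotes equality for large $m$ up to positive factors depending only on $C$.

**Theorem 1:** Let $C$ be a real $n\times n$ matrix of rank $r$.

(a) If $C$ does not rotate, in particular if $C$ is symmetric, then $L(C,m)\le n$.

(b) If $C$ rotates and is monotone, then $L(C,m)\asymp m^{\lfloor r/2\rfloor}$.

(c) If $C$ rotates and is not monotone, then $L(C,m)\asymp m^{\lfloor n/2\rfloor}$. ⊠

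By the Upper Bound Theorem [7], $\mathcal X$ has only $O(m^{\lfloor n/2\rfloor})$ faces. So a quadratic program on $\mathcal X$, convex or not, always has a start needing at most $n$ pivots. Yet after any nonzero skew matrix is added to the identity, the best start has the same worst-case order as the worst start. Also, $\left(\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\right)\oplus0$ has order $m$, while its negative has order $m^{\lfloor n/2\rfloor}$.

In case (c), rank two is enough for a bound that is exponential in the dimension.

**Theorem 2:** If $n\ge8$ is even and $C=\left(\begin{smallmatrix}0&1\\-1&-1\end{smallmatrix}\right)\oplus0$, then $L(C,n^2)\ge2^{n/2-2}-1$. ⊠

The upper bounds assert that a good start exists, not that it is easy to find. The data are real, and we do not estimate their encoding length.

Murty [9] showed that Lemke's algorithm can be exponential for a particular covering vector. Morris [8] and Savani and von Stengel [11] obtained exponential bounds for each of the finitely many starting labels of a Lemke or Lemke–Howson path. For $C=0$, system (1) is the shadow simplex method. There Amenta and Ziegler [1] obtained the order $m^{\lfloor n/2\rfloor}$ for a particular $p$.

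Closest to our question are the exponential bounds of Black [2], for every $p$ at a prescribed vertex, and of Black and Xue [3], for every shadow path between the extremes of a prescribed objective. Neither covers all starts of (1), since a linear program can be started at its optimum. We use the deformed products of [1] and, like [3], place several copies of one polyhedron so as to intercept all directions. Theorem 2 also uses the main theorem of [3].

## 2. A Special Case

Here we prove the lower bound when $C$ has no real eigenvalue. The polytope will be nearly a ball. Early in every path the outer normal drifts along a tangent field of the sphere, and we put obstacles in its way. For use in Section 4 we allow the ball to be elongated.

The obstacle is described by the first lemma, which is proved in the Appendix. Let $n\ge2$ and $k=\lfloor n/2\rfloor$. A continuously moving vector $y$ *makes a crossing* if it stays within $1/20$, in each coordinate, of $(1-\zeta,1+\zeta,1,\dots,1)$, where $\zeta$ moves within $[-\frac12,\frac12]$ from one end to the other.

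**Lemma 1:** For each $N\ge5$ there is a polyhedron $G$ in $R^n$, given by $s\ge0$ and $kN$ further inequalities $g\cdot s\ge\gamma$ with $0\ne g\ge0$, and a set $V$ of its vertices, with the following properties.

1. During a crossing, $y\cdot s$ attains its minimum over $G$ in $V$.
2. A piecewise linear curve $s$ which minimizes $y\cdot s$ over $G$ throughout a crossing has at least $(N-4)^k$ segments.

Both persist, with $V$ moving accordingly, if the right sides are multiplied by a positive number and then perturbed sufficiently little. ⊠

The second lemma positions the obstacles. It is a simple relative of the dense forests of [12]. Let $S$ be the unit sphere.

**Lemma 2:** Given $n$ and $0<\rho<1$, there is an $R$ for which the following holds. Let $\omega$ be a continuous unit tangent field on an open set $\Omega\subset S$, and let $K\subset\Omega$ be compact. For all small $\delta$ there is a finite set $Z\subset\Omega$ such that

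1. the points of $Z$ are within $(R+1)\delta$ of $K$ and at least $4\delta$ apart;
2. for each $u\in K$ and each sign, $|u\pm\alpha\omega(u)-z|\le\rho\delta$ for some $z\in Z$ and $\alpha\in[\delta,R\delta]$.

**Proof:** Let $J$ be the largest number of points at mutual distances at least $\rho/4$ in a ball of radius 5. Put $H=10J+10$ and $R=3H$. To a point $z$ attach the segment $\{z+\alpha\omega(z):|\alpha|\le H\delta\}$. Choose points of $S$ within $(R+1)\delta$ of $K$ for as long as possible, each at least $4\delta$ from its predecessors and more than $\rho\delta/2$ from their segments. This gives $Z$.

Take $u\in K$ and, say, the plus sign. For $j=0,\dots,J$ let $\alpha_j=(H+1+10j)\delta$, and let $u^j$ be $u+\alpha_j\omega(u)$ normalized. Normalizing moves the point by $O(\delta^2)$, and $\omega$ varies by $o(1)$ over distances $O(\delta)$, uniformly near $K$.

Suppose each $u^j$ is within $4\delta$ of a point of $Z$. These $J+1$ points are distinct, within $H\delta$ of each other, and within $5\delta$ of the line through $u$ in direction $\omega(u)$. By the rule of selection, their components orthogonal to $\omega(u)$ are at least $\rho\delta/4$ apart. This contradicts the definition of $J$.

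So some $u^j$ was ineligible because it is within $\rho\delta/2$ of a point $z+\alpha'\omega(z)$ with $z\in Z$ and $|\alpha'|\le H\delta$. Take $\alpha=\alpha_j-\alpha'$. ⊠

Now let $c=0$. A *route* is any piecewise linear curve of pairs $(x,\theta)$, with $x$ stationary for $\beta+\theta p$, which descends the primary ray of a start $p$ and ends when $\theta$ first vanishes. Scale $p$ to unit length and put

$$q=-p,\qquad h=1/\theta,\qquad u=\frac{q-hCx}{|q-hCx|}.$$

We adjoin the initial point $x=x^0$, $h=0$. Along a route, $h$ varies continuously from 0 to $\infty$, perhaps not monotonically. Whenever $u$ is defined, $x$ maximizes $u\cdot x$ over $\mathcal X$.

Let $e$ be the first unit vector, let $0\le\sigma\le1$, and let $E$ be the segment $[-\sigma e,\sigma e]$. Call a polytope *$\delta$-close* if, whenever $x$ maximizes a unit vector $u$ over it,

$$|x-u-\tau e|\le3\delta\quad\text{for some }\tau\text{ with }|\tau|\le\sigma,\ \ \tau u_1=\sigma|u_1|,$$

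where $|\tau|=\sigma$ can be required if $x$ is a vertex. For $\delta\le\frac13$ and $h\|C\|\le\frac16$ we then have $\frac12\le|q-hCx|\le\frac32$.

Put $\Omega=S$ if $\sigma=0$, and $\Omega=\{u\in S:u_1\neq0\}$ otherwise. On $\Omega$ define

$$w(u)=-(I-uu^T)\,C\,(u+\sigma\,\mathrm{sgn}(u_1)\,e).$$

**Lemma 3:** Suppose that

(i) $w$ does not vanish on $\Omega$;

(ii) for each small $\eta>0$ there is a compact $K\subset\Omega$ such that, for all small $\delta$, every route in every $\delta$-close polytope has a point with $h\le\eta$ and $u\in K$.

Then for each $N\ge5$ there is a simple polytope with $O(N)$ inequalities in which every route has at least $(N-4)^k$ segments.

**Proof:** Let $\rho=1/(80n)$ and take $R$ from Lemma 2. Fix a small $\eta$ with $4\eta\|C\|(R+8)\le\rho$, and take $K$ from (ii). Let $\delta$ be small, and take $Z$ for the field $\omega=w/|w|$. None of these choices involves $N$.

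We first construct the polytope. For $z\in Z$ let $f_1,\dots,f_n$ be unit vectors forming a regular simplex centered at the origin of $z^\perp$, with $f_2-f_1$ a positive multiple of $\omega(z)$. Put

$$a_l(z)=\sqrt{1-\delta^2}\,z+\delta f_l .$$

The caps $\{u\in S:u\cdot z\ge\sqrt{1-\delta^2}\}$ are disjoint and lie in $\Omega$. To the $a_l(z)$ add finitely many unit vectors outside the caps, so that every point of $S$ is within $2\delta$ of a chosen vector. Let $P$ be given by $a\cdot x\le1$ for all chosen $a$.

The polytope $P$ lies between the balls of radii 1 and $(1-2\delta^2)^{-1}$. Hence a maximizer $x$ of $u\in S$ over $P$ satisfies $|x-u|^2\le(1-2\delta^2)^{-2}-1\le6\delta^2$. The point $z/\sqrt{1-\delta^2}$ is a vertex of $P$ at which only the $a_l(z)$ are tight. Since its cap lies in $\Omega$, the sum $P+E$ has a vertex $x_z$ with the same normal cone.

Begin with the facet inequalities of $P+E$. For each $z$ add the $kN$ inequalities of Lemma 1 in the variables $s_l=a_l(z)\cdot(x_z-x)$, with right sides multiplied by a small positive factor. Then perturb all right sides by much less, to make the system simple. This defines $\mathcal X$.

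With factor zero and no perturbation, the system defines $P+E$, and only the inequalities belonging to $z$ are tight at $x_z$. So for a small factor, each copy of $V$ lies in $\mathcal X$. Moreover, each feasible basis of $\mathcal X$ is feasible for the limiting system. Thus a vertex of $\mathcal X$ maximizing $u$ is within $\delta/2$ of a vertex of $P+E$ maximizing $u$. Taking convex combinations, we see that $\mathcal X$ is $\delta$-close.

Now consider any route, and a point $(\bar x,\bar h,\bar u)$ on it as in (ii). Put $\nu=|q-\bar hC\bar x|$ and $\alpha=(h-\bar h)|w(\bar u)|/\nu$. Follow the route until $|\alpha|=(R+1)\delta$ or $|u-\bar u|=(R+2)\delta$. Until then $h-\bar h=O(\delta)$ and, by closeness, $|x-\bar x|\le(R+8)\delta$. The vector $q-hCx$ has changed by

$$-(h-\bar h)C\bar x-hC(x-\bar x).$$

Normalization has derivative $(I-\bar u\bar u^T)/\nu$, so

$$|u-\bar u-\alpha\omega(\bar u)|\le2\eta\|C\|(R+8)\delta+O(\delta^2)\le\rho\delta. \tag{2}$$

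The error term is uniform because $|w|$ is bounded below on $K$. By (2), the stop occurs at $\alpha=\pm(R+1)\delta$.

For this sign, Lemma 2 gives $z$ and a value $\alpha_z$ of the same sign with $\delta\le|\alpha_z|\le R\delta$ and $|\bar u+\alpha_z\omega(\bar u)-z|\le\rho\delta$. Put

$$\zeta=\frac{n(\alpha-\alpha_z)}{\delta|f_2-f_1|}.$$

On some stretch of the route, $\zeta$ moves within $[-\frac12,\frac12]$ from one end to the other. Write $u=\frac1n\sum y_la_l(z)$, that is,

$$y_l=\frac{u\cdot z}{\sqrt{1-\delta^2}}+\frac{(n-1)\,u\cdot f_l}{\delta}.$$

On that stretch, $u$ is within $4\rho\delta$ of $\sqrt{1-\delta^2}\,z+(\alpha-\alpha_z)\omega(z)$, whose coordinates $y$ are $(1-\zeta,1+\zeta,1,\dots,1)$. The error in each $y_l$ is at most $4\rho n=1/20$. Thus $y$ makes a crossing.

Maximizing $u\cdot x$ is the same as minimizing $y\cdot s$. Since $V\subset\mathcal X\subset G$ in these coordinates, a minimizer over $\mathcal X$ is a minimizer over $G$. Lemma 1 now applies. ⊠

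If $C$ has no real eigenvalue, take $\sigma=0$. Then (i) holds, and (ii) holds with $K=S$ and $h=0$. This proves the special case.

## 3. Transformations

A change of variables $x=T\tilde x$ replaces $C$ by $T^TCT$ and preserves paths [5; §§3–4]. Hence $L(C,m)$ depends only on the bilinear form $x\cdot Cy$. Let $C_U$ be its restriction to a subspace $U$. The sign of $\det C_U$ does not depend on the basis. If $C_U$ is nonsingular, then $U'=\{y:x\cdot Cy=0\text{ for all }x\in U\}$ is a complement of $U$, and $C$ takes the form

$$\begin{pmatrix}D&0\\ *&*\end{pmatrix},\qquad D=C_U. \tag{3}$$

If $C$ is nonsymmetric, it is nonsymmetric on an open dense set of the subspaces of any given dimension at least 2.

A plane $U$ has a basis in which $C_U$ has nonreal eigenvalues if and only if $C_U$ is nonsymmetric with positive determinant. Necessity is clear. For sufficiency, write $C_U=\left(\begin{smallmatrix}d&-\kappa\\ \kappa&d'\end{smallmatrix}\right)$ with $d,d'\in\{0,\pm1\}$ and $\kappa\ne0$. The discriminant is $(d-d')^2-4\kappa^2$. It is negative if $d=d'$. It is also negative if $dd'=-1$, for then $\kappa^2>1$. If exactly one of $d,d'$ is zero, lengthen the corresponding basis vector to make $|\kappa|$ large. We call such a plane *rotating*.

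**Lemma 4:** Let $C$ rotate.

(i) If $C$ is monotone, it can be put in the form (3) with $D$ of order $2\lfloor r/2\rfloor$ and without real eigenvalues.

(ii) Otherwise there is a $2\times2$ matrix $D=(d_{ij})$, without real eigenvalues and with $d_{11}<0$, such that $C$ can be put in the form (3) with arbitrarily small starred blocks.

**Proof:** (i) A monotone matrix has the same kernel as its transpose, so we may split off the kernel and assume $r=n$. Every plane on which $C$ is nonsymmetric is rotating, and one such plane suffices if $n\le3$. For $n\ge4$, the map $U\mapsto U'$ is a homeomorphism from planes to subspaces of dimension $n-2$. So we can make both $C_U$ and $C_{U'}$ nonsymmetric. Apply induction to $C_{U'}$. The resulting $D$ is block triangular, and its diagonal blocks have no real eigenvalues.

(ii) Let $A=(C-C^T)/2$. The pairs $(x,y)$ with $x\cdot Ay=1$ form a connected set, since the kernel of $A$ has codimension at least 2. In the basis $x,y$, the restricted form has determinant $1+\det B$, where $B$ is its symmetric part.

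Some pair has positive determinant, and some pair has $B$ not positive semidefinite. We want both properties at once. If no $B$ is positive semidefinite, we are done. Otherwise the closed set of pairs with $B$ positive semidefinite has a boundary point. The determinant there is at least 1, so a nearby pair serves.

Choose a basis of its plane $U$ giving nonreal eigenvalues, and change it orthogonally to get $d_{11}<0$. Finally, shrink the basis of $U'$. ⊠

## 4. The General Case

We now prove the lower bounds of Theorem 1.

For (b), use Lemma 4(i). Take the polytope of Section 2 for $D$, and form its product with a simplex in the remaining coordinates. By (3), every path in the product projects to a route for $D$. This gives the order $m^{\lfloor r/2\rfloor}$.

For (c), the tangent field of a ball may have zeros. We hide them on the cylindrical part of an elongated ball, where $d_{11}<0$ will keep routes from staying.

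Take $D$ from Lemma 4(ii). Then $d_{12}\ne0$ and $\mu=\det D/|d_{11}|>0$. Let $Q$ be the rectangle $|x_1|\le\sigma$, $|d_{12}x_2|\le\sigma|d_{11}|$. Fix $\sigma\in(0,1]$ so small that $|Dx|<\mu$ on $Q$, and that $D(u+\sigma e)$ is never a multiple of $u$ for a unit vector $u\in R^2$.

If $u\in S$ and $u_1\ge0$, then $(D\oplus0)(u+\sigma e)$ is nonzero. It could be a multiple of $u$ only if $u$ lay in the first coordinate plane, which the choice of $\sigma$ excludes. By compactness and symmetry, condition (i) of Lemma 3 holds once the starred blocks in (3) are small. Make them so small that also

$$|Cx|<\mu\quad\text{whenever }|x|\le2\text{ and }(x_1,x_2)\in Q. \tag{4}$$

Suppose (ii) fails for some $\eta$ with $\eta\mu\le1$ and $\eta\|C\|\le\frac16$. Then there are routes in $\delta_j$-close polytopes, with $\delta_j\to0$, on which $|u_1|<1/j$ whenever $h\le\eta$. We may assume that their vectors $q^j$ converge to $q$, and then $q_1=0$. Using the symmetry $x\mapsto-x$, we may also assume that $q^j_1\ge0$ and that the initial vertices tend to $q+\sigma e$.

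Take on each route a point with $h=\eta$, and pass to a limit. We get

$$x=u+\tau e,\qquad|\tau|\le\sigma,\qquad u_1=0,\qquad\nu u=q-\eta Cx,$$

where $\nu=|q-\eta Cx|$. The first coordinate gives $d_{11}\tau+d_{12}u_2=0$. Hence $(x_1,x_2)\in Q$ and $(Cx)_2=-\mu u_2$. The second coordinate then gives $q_2=(\nu-\eta\mu)u_2$. By (4), $|\nu-1|<\eta\mu$, so $|\nu-\eta\mu|<1$. Therefore $|d_{12}q_2|<\sigma|d_{11}|$.

It follows that the first coordinate of $C(q+\sigma e)$ is negative. Choose $\gamma>0$ so that $(Cx)_1\le-\gamma$ in the closed ball of radius $\gamma$ about $q+\sigma e$. While the $j$-th route is in this ball and $0<h\le\eta$, we have

$$u_1\ge\tfrac23h\gamma>0 .$$

Closeness then puts $x$ within $3\delta_j$ of $u+\sigma e$, and so within $O(h)+o(1)$ of $q+\sigma e$. Thus, for a fixed small $h'\in(0,\eta]$ and all large $j$, the route cannot leave the ball before $h$ reaches $h'$. At that moment $u_1\ge\frac23h'\gamma$, contrary to $|u_1|<1/j$.

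So (ii) holds, and Lemma 3 gives the order $m^{\lfloor n/2\rfloor}$.

## 5. Short Paths

We turn to the upper bounds, with $c$ again arbitrary. Let $F$ be a face, let $I$ index the constraints tight on it, and let $C_F$ be the form restricted to its directions. The system for $(F,\beta)$ is (1) with $s_i=0$ and $\lambda_i$ free for $i\in I$. It has its own starts and paths.

Call a path *clean* if at no point with $\theta>0$ do two indices outside $I$ have $\lambda_i=s_i=0$. Its pivots are then determined without breaking ties. At a point with two such indices, $\theta p$ lies in one of finitely many affine sets of dimension at most $n-2$. So almost every $p$ is, for every face, a start with a clean path.

**Lemma 5:** If a clean path of $(F,\beta)$ ends at a stationary point of $(\mathcal X,\beta)$, then it is a path of $(\mathcal X,\beta)$ for some start.

**Proof:** Replace $p$ by $p-M\sum_{i\in I}a_i$. This adds $M\theta$ to each $\lambda_i$ with $i\in I$ and changes nothing else. These multipliers are piecewise linear along the path and nonnegative at its end, and $\theta>0$ before the end. For large $M$ they become positive before the end and increase with $\theta$ on the primary ray. Thus the new vector is a start, and they never block a pivot. ⊠

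**Lemma 6:** Let $C_F$ be symmetric and positive definite, and let $x^*$ be stationary for $(F,\beta)$ and relatively interior to $F$. Then $(F,\beta)$ has a clean path of length $\dim F$ to $x^*$, along which $\theta$ strictly decreases.

**Proof:** For a vertex the primary ray serves. Otherwise let $x'$ be a boundary point of $F$ nearest to $x^*$ in the norm of $C_F$. Any constraint outside $I$ that is tight at $x'$ is tangent to the inscribed ellipsoid. By simplicity there is only one, say $i$, so $x'$ is relatively interior to a facet $F'$ of $F$. On the directions of $F$, the vector $\beta(x')$ acts as a positive multiple of $a_i$. Hence $x'$ is stationary for $(F',\beta)$, with $\lambda_i<0$.

Take a path for $F'$ by induction, and replace its $p$ by $p-Ma_i$. For large $M$, the multiplier $\lambda_i$ becomes a strictly increasing function of $\theta$. Its zero lies inside the last segment, at a point relatively interior to $F'$. Continue from that point straight to $(x^*,0)$. This is one more pivot, in which $s_i$ enters and all multipliers outside $I$ are zero. ⊠

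The next lemma is the usual degree argument for the normal map of Robinson [10]. For a vertex we put $\det C_F=1$.

**Lemma 7:** For all $c$ outside finitely many hyperplanes, $(\mathcal X,\beta)$ has a stationary point relatively interior to a face $F$ with $\det C_F>0$.

**Proof:** Let $\pi$ be Euclidean projection on $\mathcal X$, and let $\Phi(z)=C\pi(z)+z-\pi(z)$. If $\Phi(z)=-c$, then $\pi(z)$ is stationary. On the cell formed by adding to $F$ its normal cone, $\Phi$ is affine with determinant $\det C_F$. Since $\Phi(z)-z$ is bounded, $\Phi$ has degree one. So if $-c$ avoids the images of the cell boundaries and of the singular cells, it has a preimage with positive determinant. ⊠

We prove (a). If $C$ is symmetric, choose a global minimizer of $\frac12x\cdot Cx+c\cdot x$ lying in a face $F$ of least dimension. Then $C_F$ is positive semidefinite. It is definite, because a null direction would lead at constant objective value to a smaller face. Lemmas 5 and 6 give a path of length at most $n$.

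Suppose $C$ is nonsymmetric and does not rotate. No plane has positive determinant, since a nearby plane would be rotating. On any subspace $U$, the symmetric part of $C$ therefore has at most one eigenvalue of each sign. So $x\cdot Cx$ vanishes on a hyperplane of $U$. The form is skew on that hyperplane, and hence zero there. Thus $C_U$ has rank at most 2.

It follows that the faces in Lemma 7 are vertices, or edges with $C_F>0$. Taking limits, we find for every $c$ a stationary point at a vertex or inside such an edge. Lemmas 5 and 6 give a path of length at most 1.

Next, each basis on a clean path of $(F,\beta)$ is determined by a face of $F$ and one constraint tight on it. No basis repeats. By [7] the length is therefore $O(m^{\lfloor(\dim F)/2\rfloor})$. Taking $F=\mathcal X$ completes (c).

For (b), choose $p$ to give clean paths on all faces and to be parallel to none of the hyperplanes in Lemma 7. There are then a face $F$ with $\det C_F>0$, numbers $\theta_j\downarrow0$, and points $x^j$ relatively interior to $F$ which are stationary for $(\mathcal X,\beta+\theta_jp)$. In particular $\dim F\le r$.

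The stationary points of $(F,\beta+\theta_jp)$ form a convex set because $C$ is monotone. The point $x^j$ is isolated in this set because $C_F$ is nonsingular, so it is the only one. The path of $(F,\beta)$ must therefore pass through every $(x^j,\theta_j)$. It ends at $\lim x^j$, which is stationary for $(\mathcal X,\beta)$. Lemma 5 completes the proof of Theorem 1. ⊠

## 6. An Example

Here we prove Theorem 2. Let $Y$ be a polytope of points $(t,y)\in R\times R^d$, and call $t$ the height. For generic $g$, the minimizers of $g\cdot y$ on the slices of constant height form a path of edges, called a *coherent* path. Black and Xue [3; Theorem 1.1] prove that for each $d\ge3$ there is such a $Y$, of dimension $d+1$ and with $(2d+1)(d+1)+1$ facets, on which every coherent path has at least $2^{d-1}-1$ edges.

We may take $Y$ simple. Indeed, a small perturbation of its right sides refines the normal fan, so a generic line in the direction of the height function meets no fewer vertex cones.

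Scale the heights to $[0,1]$ and apply the projective map

$$(t,y)\mapsto\frac{(Mt,\;y)}{1+(M-1)t}.$$

It takes slices to slices by dilations, and so preserves coherent paths. Taking $M$ large and rescaling, we may assume that the heights fill $[-3,3]$ and that every vertex height other than $-3$ exceeds 1. Choose $1<\kappa<\kappa'<3$ with no vertex height in $[\kappa,3)$.

Let $n=2d+2$ and define

$$\mathcal X=\{(t,v,y,y'):\ (t,y)\in Y,\ \ (-t,y')\in Y,\ \ |t|\le\kappa',\ \ |v|\le\kappa\},$$

$$\beta(t,v,y,y')=(v,\,-t-v,\,0,\,0).$$

There are $4d^2+6d+8\le n^2$ inequalities. Away from vertex heights, the tight constraints of $Y$ have independent $y$-parts. At most one of $t,-t$ is a vertex height, and neither is when $|t|=\kappa'$. Hence $\mathcal X$ is simple.

At a stationary point, $v>0$ would force $t=-\kappa'$. Then $-t-v>0$ would force $v=-\kappa$, a contradiction. Likewise $v<0$ is impossible. So every path ends with $v=0$, and therefore with $t=0$.

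By symmetry we may assume that the start has $v=\kappa$, so that the $v$-coordinate $p_v$ of $p$ is negative. Whenever $v<\kappa$, stationarity requires $-t-v+\theta p_v\ge0$, and thus $t\le-v$. So $t\le-\kappa$ at the moment $v$ leaves $\kappa$. Consequently $-t$ takes every value in $[0,\kappa]$ along the path.

Consider a segment on which $t$ varies. Its equations have a one-dimensional solution set, and $y'$ does not enter $\beta$. So the tight constraints determine $y'$ from $t$, and $(-t,y')$ moves on one edge of $Y$.

Let $p'$ and $c'_\epsilon$ be the $y'$-parts of $p$ and of the lexicographic perturbation of $c$. Inside the segment the perturbed multipliers are positive. They show that $y'$ is the only minimizer of $\theta p'+c'_\epsilon$ on its slice. Since $\theta>0$ and $\epsilon$ is infinitesimal, it is also the only minimizer of $p'+c'_\epsilon$.

These edges therefore all belong to one coherent path. Each edge of that path has an interval of heights inside $(0,\kappa)$, and so needs a segment of its own. The length is at least $2^{d-1}-1=2^{n/2-2}-1$. ⊠

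## 7. Appendix

This section proves Lemma 1. Choose

$$0=t_0<t_1=\tfrac9{20}<t_2<\dots<t_N=\tfrac{11}{20}<t_{N+1}=1,$$

and put $v_j=(1-t_j,t_j)$. Let $g_0=g_{N+1}=0$. For $1\le j\le N$, let $g_j=(\frac14,0)$ if $j$ is odd and $g_j=(0,\frac14)$ if $j$ is even. Group the coordinates of $s$ into pairs $s^1,\dots,s^k$, and put $s^{k+1}=0$. Define $G$ by

$$v_j\cdot s^i+g_j\cdot s^{i+1}\ge\epsilon^i\,t_j(1-t_j),\qquad1\le i\le k,\quad0\le j\le N+1, \tag{5}$$

together with $s_n\ge0$ if $n$ is odd. The rows with $j=0$ and $j=N+1$ are the sign constraints.

Since $t(1-t)$ is strictly concave, the inequalities $v_j\cdot s\ge t_j(1-t_j)$ define an unbounded polygon $\Pi$ with edges $0,\dots,N+1$ in this order. For each $i$ choose two consecutive rows of (5) and make them tight, along with $s_n=0$ if $n$ is odd. Solving from $i=k$ downward shows that $\epsilon^{-i}s^i$ tends to the corresponding vertex of $\Pi$ as $\epsilon\to0$. So for small $\epsilon$ all other rows are slack. Let $V$ be the set of these vertices.

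Let $g$ be the map on $R^2_+$ which is linear between consecutive $v_j$ and has $g(v_j)=g_j$. For a positive pair $z$ write $\|z\|=z_1+z_2$ and $\phi(z)=z_2/\|z\|$. Then $\|g(z)\|\le\|z\|/4$. During a crossing, group $y$ into pairs and define

$$z^1=y^1,\qquad z^{i+1}=y^{i+1}-g(z^i).$$

By induction, $z^i>0$ and $1.3\le\|z^i\|\le2.1$. Write each $z^i$ as a nonnegative combination of two consecutive $v_j$. The coefficients, together with $y_n$ if $n$ is odd, express $y$ as a nonnegative combination of the rows tight at a point of $V$. That point minimizes $y\cdot s$, which proves property 1.

By complementary slackness, every minimizer has $s^k$ on the boundary of $\epsilon^k\Pi$, and on edge $j$ when $\phi(z^k)=t_j$.

Call a time interval an *$i$-sweep* if $\phi(z^i)$ equals $t_1$ at one end and $t_N$ at the other. A crossing contains a 1-sweep. Suppose $i<k$ and $\phi(z^i)=t_j$ with $j$ odd and $1\le j\le N$. Then $g(z^i)=(\|z^i\|/4,0)$, so $z^{i+1}_1\le0.725$ and $z^{i+1}_2\ge0.95$. Thus $\phi(z^{i+1})>t_N$. For even $j$ we get $\phi(z^{i+1})<t_1$ in the same way.

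An $i$-sweep passes $t_1,\dots,t_N$ in succession, in one direction or the other, and hence contains $N-1$ nonoverlapping $(i+1)$-sweeps. So there are $(N-1)^{k-1}$ nonoverlapping $k$-sweeps.

In each of them $s^k$ travels along the boundary between edges 1 and $N$, and passes the midpoints of edges $3,\dots,N-2$. A straight segment in the boundary which contains such a midpoint stays in that edge. It therefore reaches neither another midpoint nor an end of the sweep. This gives at least $(N-4)(N-1)^{k-1}$ segments and proves property 2.

The right sides entered only through the feasibility of the bases defining $V$ and the order of the edges of the last polygon. Both survive scaling and small perturbation. ⊠
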